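# On BCI-Algebras with $o(M)=2$ and a Prescribed Hasse Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many finite BCI-algebras with a two-element BCK-part share a given center and a given Hasse diagram. Apart from one exceptional family, there is exactly one if and only if the nonzero elements of the center with nontrivial branches form a sum-free set. When every branch has at most two elements and the center $G$ has order $m\ge2$, we find the logarithm of the number of algebras on each diagram, up to an error $O(m^{3/2}\log m)$. The total number of these algebras is $2^{\nu(G)m^2/2+O(m^{3/2}\log m)}$. The constant $\nu(G)$ is determined for every $G$, in terms of the exponent of $G$ and the prime divisors of $m$, classified modulo $5$.

**AMS (MOS) Subject Classification Codes:** 03G25, 06F35, 05A16, 11B30

**Keywords and Phrases:** BCI-algebra, center, branch, sum-free set, asymptotic enumeration.

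## 1. Introduction

BCI-algebras are due to K. Iséki [6]. Those of small order have been listed in [2, 3, 10, 11], and S.A. Bhatti, M.A. Chaudhry and A.H. Zaidi [2] asked for the number of proper BCI-algebras of order $n$. The usual method is to draw a Hasse diagram and then fill in the multiplication tables that fit it. F. Nisar and S.A. Bhatti [12] found cases in which the table is forced by the diagram and the center. In those cases the BCK-part $M$ has two elements, the center has at most five, and at most one branch other than $M$ is nontrivial.

This raises a question which does not seem to have been considered:

*"If $o(M)=2$, how many BCI-algebras have a given center and a given Hasse diagram?"*

The answer depends on the additive structure of the set $S$ of nonzero central elements with nontrivial branches. Theorem 1 shows that, for any finite diagram outside one explicit family, the algebra is unique exactly when $S$ is sum-free. The cases of [12] have $|S|\le1$. Theorem 2 estimates the number of algebras for every $S$, provided that the branches have at most two elements.

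Theorem 4 counts all algebras with such branches and a given center $G$ of order $m\ge2$. If $d$ is the exponent of $G$, the constant which appears is

$$
\nu(G)=\begin{cases}
\frac15+\frac1{5p^2}&\text{if $m$ has a prime divisor $\equiv\pm2 \pmod 5$, the least being $p$,}\\[2pt]
\frac15&\text{if $m$ has no such prime divisor and $5\mid m$,}\\[2pt]
\frac15-\frac1{5d^2}&\text{otherwise.}
\end{cases}\tag{1.1}
$$

It comes from an exact extremal result, Theorem 3: the greatest number of pairs $h,k\in D$ with $h+k\notin D$, over all $D\subseteq G$, is $\nu(G)m^2$.

For groups of prime order, Theorem 3 follows from Samotij and Sudakov [13, Theorem 1.3]. Related results for $\mathbb Z_3^n$ are given by Johnson and Ravi [7]. Formula (1.1) resembles the formula of Green and Ruzsa [4] for the density of the largest sum-free set, with $5$ in place of $3$. We borrow from [4] the idea of cutting $G$ along the kernel of an extremal character.

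## 2. Preliminaries

**Definition 1** [6]. A *BCI-algebra* is an algebra $(X,*,0)$ in which

$$((x*y)*(x*z))*(z*y)=0,\qquad (x*(x*y))*y=0,\qquad x*x=0,$$

and in which $x*y=y*x=0$ implies $x=y$. It is partially ordered by $x\le y\iff x*y=0$.

**Definition 2** [1]. The minimal elements of $X$ are called *initial*. They form the *center* $G$. The *branch* of $g\in G$ is $A(g)=\{x:g\le x\}$. The branch $M=A(0)$ is the *BCK-part*, and $o(M)$ denotes its order.

We use the following standard properties (see [1, 6, 11, 12]).

1. $x*0=x$ and $(x*y)*z=(x*z)*y$. The latter is the *exchange law*. It gives $x*y\le z\iff x*z\le y$.
2. If $x\le y$, then $x*z\le y*z$ and $z*y\le z*x$.
3. $G$ is an abelian group with $g*h=g-h$. The branches partition $X$, and comparable elements lie in the same branch.
4. If $x\in A(g)$ and $y\in A(h)$, then $x*y\in A(g-h)$ and $g*y=g-h$.

**Definition 3.** Let $G$ be a finite abelian group. A *diagram* over $G$ is a disjoint union $P$ of finite posets $A(g)$, $g\in G$, such that $A(g)$ has least element $g$ and $A(0)=\{0,a\}$ has two elements. Its *support* is

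$$S=\{g\ne0:|A(g)|>1\},$$

and we put $S_0=S\cup\{0\}$. A *realization* of $P$ is a BCI-operation on $P$, with constant $0$, which induces the order of $P$ and satisfies $g*h=g-h$ on $G$.

Every finite BCI-algebra with $o(M)=2$ is a realization of a diagram.

**Definition 4.** A diagram is *thin* if $A(g)=\{g,g'\}$ has two elements for each $g\in S_0$. Here $0'=a$. We write $N(G,S)$ for the number of realizations of the thin diagram with support $S$.

**Definition 5.** A set $S\subseteq G$ is *sum-free* if $h+k\notin S$ for all $h,k\in S$, equal or not.

## 3. Some results on BCI-algebras with $o(M)=2$

**Lemma 1.** *Let $*$ be an operation on a poset with an element $0$. Suppose that $x*0=x$, that $x*y=0\iff x\le y$, that $x*y$ is order-preserving in $x$, and that the exchange law holds. Then $*$ is a BCI-operation.*

**Proof.** We have $(x*(x*z))*z=(x*z)*(x*z)=0$. Therefore $(x*y)*(x*z)=(x*(x*z))*y\le z*y$. The other axioms are immediate. ∎

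**Lemma 2.** *In a realization of a diagram, let $x\in A(g)$ and $y\in A(h)$. Then:*

*(i) $x*a=g$;*

*(ii) if $g=h$ and $x\not\le y$, then $x*y=a$;*

*(iii) if $x*y$ is not initial, then $g,h,g-h\in S_0$.*

**Proof.** Part (i) follows from $x*g\le a$, and (ii) from $x*y\in M$. In (iii), property 4 gives $g,g-h\in S_0$. If $A(h)=\{h\}$, then $x*(g-h)=y$. Hence $x*y\le g-h$, and $x*y$ is initial. ∎

**Lemma 3.** *The realizations of the thin diagram with support $S$ correspond bijectively to the symmetric functions $f:G\times G\to\{0,1\}$ such that*

$$f(h,k)\,f(h+k,l)=f(h,k+l)\,f(k,l)\quad\text{for all }h,k,l,\tag{3.1}$$

$$f(0,k)=1\ \text{ for }k\in S_0,\qquad f(h,k)=0\ \text{ unless }h,k,h+k\in S_0.\tag{3.2}$$

*The realization has $(h+k)'*h=k'$ when $f(h,k)=1$, and all its other products are initial.*

**Proof.** Take a realization. Since $g'*(g-h)\le h'$, every product $g'*h'$ is initial. By property 4, only the products $g'*h$ can fail to be initial.

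Put $f(h,k)=1$ if $h+k\in S_0$ and $(h+k)'*h\not\le k$, and $f(h,k)=0$ otherwise. Property 1 shows that $f$ is symmetric. Together with Lemma 2(iii), it also gives (3.2).

Now let $f$ be any symmetric function satisfying (3.2). Define $*$ as in the statement, with $A(g)*A(h)\subseteq A(g-h)$. All hypotheses of Lemma 1 except the exchange law are clear.

The element $(x*y)*z$ is initial unless $y=h$, $z=l$ and $x=(h+k+l)'$ for some $h,k,l\in G$. In that case it is non-initial exactly when $f(h,k+l)f(l,k)=1$. Likewise $(x*z)*y$ is non-initial exactly when $f(l,h+k)f(h,k)=1$. If $h+k+l\notin S_0$, both sides of (3.1) vanish. So the exchange law is equivalent to (3.1). ∎

**Remark.** Normalized solutions of (3.1) with values in $\{0,1\}$ are the idempotent cocycles of Haile, Larson and Sweedler [5]. For symmetric $f$, the same condition appears as the diamond property of Kunz posets in Kaplan and O'Neill [8, Proposition 3.11].

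**Example 1.** Let $G=\mathbb Z_3$ and $S=\{1,2\}$. Condition (3.1) reduces to $f(1,2)=f(1,1)f(2,2)$, so there are four realizations. The one with $f(1,1)=1$ and $f(2,2)=0$ is shown in Table 1.

**Table 1**

| $*$ | 0 | 0′ | 1 | 1′ | 2 | 2′ |
|---|---|---|---|---|---|---|
| **0** | 0 | 0 | 2 | 2 | 1 | 1 |
| **0′** | 0′ | 0 | 2 | 2 | 1 | 1 |
| **1** | 1 | 1 | 0 | 0 | 2 | 2 |
| **1′** | 1′ | 1 | 0′ | 0 | 2 | 2 |
| **2** | 2 | 2 | 1 | 1 | 0 | 0 |
| **2′** | 2′ | 2 | 1′ | 1 | 0′ | 0 |

## 4. Diagrams with a unique BCI-algebra

Call a diagram *exceptional* if $S=\{h\}$, $2h=0$ and $|A(h)|=2$.

**Theorem 1.** *Let $P$ be a diagram over a finite abelian group, with support $S$.*

*(i) If $S$ is sum-free and $P$ is not exceptional, then $P$ has exactly one realization.*

*(ii) If $P$ is exceptional, then it has exactly two realizations.*

*(iii) If $S$ is not sum-free, then $P$ has at least two non-isomorphic realizations.*

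**Proof.** For $x\in A(g)$ and $y\in A(h)$ define

$$x*y=\begin{cases}x&\text{if }y=0,\\ a&\text{if }g=h\text{ and }x\not\le y,\\ g-h&\text{otherwise.}\end{cases}\tag{4.1}$$

If $y,z\ne0$, then $(x*y)*z$ is initial, so the exchange law holds. The other hypotheses of Lemma 1 are clear. Thus (4.1) is always a realization.

**Case (i).** Take any realization. Since $S$ is sum-free, Lemma 2 shows that it agrees with (4.1), except possibly at products $a*y$ with $y\in A(h)$ and $h\neq0$. Suppose that such a product is not initial. Then $h,-h\in S$, and $a*h\ge a*y$ is not initial.

Let $g\in S$ and $x\in A(g)\setminus\{g\}$. Then

$$a*h=(x*g)*h=(x*h)*g.$$

So $x*h$ is not initial, and $g-h\in S_0$. As $S$ is sum-free, $g=h$. Hence $S=\{h\}$ and $2h=0$.

For every $y\in A(h)\setminus\{h\}$ we have $a*y=(y*h)*y=0*h=h$. If some $x\in A(h)$ satisfied $x\not\le y$, we would get

$$a*h=(x*y)*h=(x*h)*y=a*y=h,$$

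which is initial. So every element of $A(h)\setminus\{h\}$ is the greatest element of $A(h)$. Thus $P$ is exceptional, contrary to assumption.

**Case (ii).** In Lemma 3, only $f(h,h)$ is left free by (3.2). The value $0$ gives (4.1). The value $1$ makes $f$ the indicator function of $\{0,h\}^2$, which satisfies (3.1) because $\{0,h\}$ is a subgroup.

**Case (iii).** Let $h,k,h+k\in S$. Choose a maximal element $u$ of $A(h+k)$ and non-initial elements $v\in A(h)$, $w\in A(k)$, with $v=w$ if $h=k$. Put

$$Y=\{y\in A(h):v\not\le y\},\qquad Z=\{z\in A(k):w\not\le z\}.$$

Alter (4.1) by setting $u*y=w$ for $y\in Y$ and $u*z=v$ for $z\in Z$. Since $u$ is maximal, the operation remains order-preserving in its first argument.

Note that $u\notin\{v,w\}$. For $y,z\ne0$, the element $(x*y)*z$ equals $a$ if $x=u$ and $(y,z)\in(Y\times Z)\cup(Z\times Y)$. Otherwise it is initial. This description is symmetric in $y,z$, so Lemma 1 gives a realization.

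In (4.1), every product $x*y$ with $y\ne0$ lies in $G\cup M$. The product $u*h=w$ does not. Hence the two algebras are not isomorphic. ∎

**Example 2.** Let $G=\mathbb Z_{2n}$ with $n\ge2$. Place arbitrary nontrivial finite branches at the odd residues, and one-element branches at the nonzero even residues. This diagram has exactly one realization.

**Example 3.** Let $|G|=4$ and $S=\{h\}$, and fix a poset $A(h)$ with at least three elements. Up to isomorphism there are three algebras. One has $G=\mathbb Z_2^2$, and the others have $G=\mathbb Z_4$ with $h$ of order two or four. The last should be added to the two listed in [12, Theorem 3].

## 5. BCI-algebras on a thin diagram

For $S\subseteq G\setminus\{0\}$ define

$$e(S)=\max_{D\subseteq S}|E_D|,\qquad E_D=\{(h,k)\in D\times D:\ h+k\in S\setminus D\}.$$

Then $e(S)=0$ exactly when $S$ is sum-free.

**Theorem 2.** *Let $G$ be an abelian group of order $m\ge2$ and let $S\subseteq G\setminus\{0\}$. Then*

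$$\tfrac12e(S)\le\log_2N(G,S)\le\tfrac12e(S)+O(m^{3/2}\log m),$$

*with an absolute implied constant.*

**Proof.** We count the functions $f$ of Lemma 3.

**The lower bound.** The construction is analogous to that of the 3-nilpotent semigroups in [9]. Choose $D$ with $|E_D|=e(S)$. Let $f=1$ on an arbitrary symmetric subset of $E_D$ and on the pairs $(0,k),(k,0)$ with $k\in S_0$. Let $f=0$ elsewhere.

Then (3.2) holds, and it implies (3.1) when one of $h,k,l$ is zero. If none is zero, the left side of (3.1) vanishes, because $f(h,k)=1$ forces $h+k\in S\setminus D$. The right side vanishes for the same reason. This gives at least $2^{e(S)/2}$ functions.

**The upper bound.** Given $f$, write $s\preceq t$ if $f(s,t-s)=1$. By (3.1) and (3.2), this is a preorder on $S_0$. Put

$$U=\{l:f(l,-l)=1\},\qquad N_s=\{l\notin U:f(s,l)=1\}.$$

For $s\in S_0$, equation (3.1) gives $f(s,l)f(s+l,-l)=f(l,-l)$. It follows that $f(s,\cdot)$ is the indicator function of $U\cup N_s$. It also follows that $s+l$ lies strictly above $s$ whenever $l\in N_s$.

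Let $D=\{s\in S:|N_s|\ge\sqrt m\}$. For $s\in D$, a sample of $\lceil\sqrt m\ln m\rceil$ independent uniform elements of $G$ misses $N_s$ with probability at most $1/m$. Since $|D|<m$, some set $L$ of at most that size meets $N_s$ for every $s\in D$.

We record the following data:

- the sets $U$, $D$ and $L$;
- the functions $f(\cdot,l)$ for $l\in L$;
- the sets $N_s$ for $s\in S\setminus D$;
- the restriction of $f$ to $E_D$.

The first three items can be chosen in $2^{O(m^{3/2}\log m)}$ ways. By symmetry, the last can be chosen in at most $2^{(e(S)+m)/2}$ ways. It remains to show that the record determines $f$.

Suppose that $\tilde f\ne f$ has the same record. Choose a pair $(h,k)$ at which they differ, with $s=h+k$ maximal for the preorder of $f$. By (3.2), $h,k\in S$ and $s\in S_0$. The rows indexed by $S\setminus D$ are determined by the record, so $h,k\in D$. As $U$ is recorded, $s\ne0$. By the last item of the record, $s\in D$.

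Take $l\in L\cap N_s$. Then $f(s,l)=\tilde f(s,l)=1$, so (3.1) yields

$$f(h,k)=f(h,k+l)f(k,l),\qquad \tilde f(h,k)=\tilde f(h,k+l)\tilde f(k,l).$$

The first factors on the right agree because $s+l$ is strictly above $s$. The second factors agree because $l\in L$. This contradicts the choice of $(h,k)$. ∎

## 6. Computation of the constant

In this section $G$ is an abelian group of order $m\ge2$, and $\mathbb E$ denotes the average over $G$. For $\varphi:G\to[0,1]$ put

$$\Psi(x)=2\,\mathbb E_y\,\varphi(y)\varphi(y+x)+\mathbb E_y\,\varphi(y)\varphi(x-y).$$

**Lemma 4.** *Let $\chi$ be a character of $G$, let $c=\operatorname{Re}\chi$, and suppose that $c(x)\le-\frac12$. Then*

$$\Psi(x)\le K\,\mathbb E\,[\varphi\,(1-c)]$$

*with $K=3.2$. If $\chi$ has order $11$, one may take $K=3.095$.*

**Proof.** Since $\varphi(y)\varphi(z)\le\min(\varphi(y),\varphi(z))$, integration over level sets reduces the claim to the indicator function of a set $B$.

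Split $B$ into *blocks*. A block is either a full coset of $\langle x\rangle$, or a *run* $\{y,y+x,\dots,y+(n-1)x\}$ with $y-x,\ y+nx\notin B$. Call $y\in B$ *unmatched* if $x-y\notin B$. If there are $t$ runs and $u$ unmatched elements, then $m\Psi(x)=3|B|-2t-u$. Writing

$$w(R)=\sum_{y\in R}\bigl(Kc(y)-K+3\bigr),$$

we must prove that $w(B)\le2t+u$. Thus each run has an allowance of $2$, and each unmatched element an allowance of $1$.

Put $\zeta=\chi(x)$ and $\sigma(y)=\operatorname{Re}\bigl(\chi(y)/(1-\zeta)\bigr)$. The sum of $c$ over the run above is the sum of two *end terms*, $\sigma(y)$ and $-\sigma(y+nx)$. Also

$$\sigma(y)-\sigma(2x-y)=\operatorname{Re}\frac{\chi(y)(1+\bar\zeta)}{1-\zeta}.$$

Since $|1-\zeta|\ge\sqrt3$ and $|1+\zeta|\le1$, we have

$$|\sigma(y)|\le\tau,\qquad|\sigma(y)-\sigma(2x-y)|\le\tau\tag{6.1}$$

with $\tau=1/\sqrt3$. If $\chi$ has order $11$, the two quantities are at most $\frac{\sin(5\pi/11)}{2\sin(4\pi/11)}$ and $\cot\frac{4\pi}{11}$, so we may take $\tau=0.545$. Thus $K\tau\le1.85$ when $K=3.2$, and $K\tau\le1.69$ when $K=3.095$.

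A full coset has $w\le0$. Every run has $w\le3$. Indeed, for $n\le3$ the sum of $c$ is at most $|1+\dots+\zeta^{n-1}|\le1$, while for $n\ge4$ we have $w\le2K\tau-4(K-3)\le3$.

Let $R$ be a run with no unmatched element. Then $x-R$ lies in one block $Q$. If $Q$ has no unmatched element either, maximality of $R$ gives $Q=x-R$. By (6.1), $w(R)+w(Q)\le2K\tau\le4$. This is within the allowance, also when $Q=R$. If $Q$ has an unmatched element, we *attach* $R$ to $Q$.

It remains to treat a block $Q$ that has an unmatched element, together with its attached runs $R_1,\dots,R_j$. The sets $x-R_i$ are disjoint progressions in $Q$ and contain no unmatched element. An element of $Q$ immediately before or after one of them is unmatched.

**Case (i): $Q$ is a full coset.** There are at least $j$ unmatched elements. So the allowance is at least $3j$, and the total weight is at most $3j$.

**Case (ii): $Q$ is a run.** Let $\varepsilon\in\{0,1,2\}$ be the number of the sets $x-R_i$ that contain an end of $Q$. None contains both ends. Therefore $Q$ has at least $j+1-\varepsilon$ unmatched elements, and the allowance is at least $3(j+1)-\varepsilon$.

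At an end shared by $Q$ and $x-R_i$, the end term of $Q$ and the corresponding end term of $R_i$ add up to at most $\tau$, by (6.1). Moreover $Q$ and these $\varepsilon$ runs have at least $1+2\varepsilon$ elements together. For $\varepsilon=1,2$ their total weight is therefore at most

$$(2+\varepsilon)K\tau-(1+2\varepsilon)(K-3)\le3+2\varepsilon.$$

For $\varepsilon=0$ the bound $3+2\varepsilon$ holds because $w(Q)\le3$. Adding the other $j-\varepsilon$ runs gives at most $3(j+1)-\varepsilon$, as required. ∎

We shall need the maxima on $[0,1]$ of five cubics. Each is found by solving the quadratic equation for the critical point.

**Table 2**

| No. | Cubic | Maximum near | Maximum is less than |
|---|---|---|---|
| 1 | $t(1-t)(t+0.22)$ | $0.6354$ | $0.1982$ |
| 2 | $t(1-t)(4.2-4t)/3.2$ | $0.3414$ | $0.1992$ |
| 3 | $t(1-t)(4.095-4t)/3.095$ | $0.3372$ | $0.19832$ |
| 4 | $t(1-t)(t+0.384)-0.0389$ | $0.6178$ | $0.1977$ |
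| 5 | $-t^3+0.652t^2+0.325t-0.016$ | $0.6118$ | $0.1979$ |

**Theorem 3.** *For every abelian group $G$ of order $m\ge2$,*

$$\max_{D\subseteq G}\ \bigl|\{(h,k)\in D\times D:h+k\notin D\}\bigr|=\nu(G)\,m^2.$$

**Proof.** For $\varphi:G\to[0,1]$ put $\beta=\mathbb E\varphi$, $\alpha=1-\beta$, and

$$F=\mathbb E_{y,z}(1-\varphi(y))(1-\varphi(z))\varphi(y+z)=\beta-2\beta^2+\mathbb E_{y,z}\,\varphi(y)\varphi(z)\varphi(y+z).\tag{6.2}$$

If $\varphi$ is the indicator function of $G\setminus D$, then $m^2F$ is the number of pairs in question. Clearly $F\le\alpha\beta\le\frac14$.

For integers $q\ge1$ and $b$ put

$$\omega_q(b)=qb-2b^2+\Bigl\lceil\frac{3b^2}4\Bigr\rceil=\Bigl\lceil\frac{q^2}5-\frac{(5b-2q)^2}{20}\Bigr\rceil .$$

Its maximum $r(q)$ is attained at the integer $b$ nearest to $2q/5$. It equals $q^2/5$, $(q^2-1)/5$ or $(q^2+1)/5$ according as $q\equiv0$, $\pm1$ or $\pm2\pmod5$. An integer $\equiv\pm2\pmod5$ has a prime divisor $\equiv\pm2\pmod 5$. Hence, with $d$ the exponent of $G$,

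$$\nu(G)=\max_{q\mid d}\ r(q)/q^2.\tag{6.3}$$

The integer interval from $-\lfloor(b-1)/2\rfloor$ to $\lfloor b/2\rfloor$ has $\lceil3b^2/4\rceil$ ordered pairs whose sum lies in it. Take the maximizing $b$, reduce the interval modulo $q\mid d$, and pull it back along a surjection $G\to\mathbb Z_q$. Its indicator function has $F\ge r(q)/q^2$. This proves the lower bound.

If $m$ is even, then $\nu(G)=\frac14$ and we are done. Let $m$ be odd. By (1.1),

$$\nu(G)=\tfrac{24}{121}>0.19834\ \text{ if }d=11,\qquad \nu(G)\ge\tfrac{72}{361}>0.1994\ \text{ otherwise.}$$

Choose $\varphi:G\to[0,1]$ maximizing $F$, and suppose that $F>\nu(G)$. The derivative of $F$ with respect to $\varphi(x)$ is $(1-4\beta+\Psi(x))/m$. Therefore

$$\varphi(x)>0\ \Rightarrow\ \Psi(x)\ge4\beta-1,\qquad \varphi(x)<1\ \Rightarrow\ \Psi(x)\le4\beta-1.\tag{6.4}$$

**Step 1: choice of a character.** Write $\hat\varphi(\psi)=\mathbb E\,\varphi\bar\psi$. Fourier inversion and Parseval's identity give

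$$F=\alpha^2\beta+\sum_{\psi\ne1}|\hat\varphi(\psi)|^2\operatorname{Re}\hat\varphi(\psi),\qquad\sum_{\psi\ne1}|\hat\varphi(\psi)|^2\le\alpha\beta.\tag{6.5}$$

Choose $\chi\ne1$ for which $\lambda=\operatorname{Re}\hat\varphi(\chi)$ is greatest. As $\alpha^2\beta\le\frac4{27}<F$, we have $\lambda>0$. Hence

$$F\le\alpha\beta(\alpha+\lambda).\tag{6.6}$$

Row 1 of Table 2 now shows that $\lambda>0.22$.

Let $q$ be the order of $\chi$. For $|i|<q/2$, let $H_i$ be the coset on which $\chi$ has argument $2\pi i/q$, and let $b_i$ be the average of $\varphi$ over $H_i$.

**Step 2: $b_i=0$ for $|i|\ge q/3$.** Otherwise $\varphi(x)>0$ for some $x$ with $\operatorname{Re}\chi(x)\le-\frac12$. By (6.4) and Lemma 4, $4\beta-1\le K(\beta-\lambda)$. Substituting in (6.6),

$$F\le\beta(1-\beta)(K+1-4\beta)/K.$$

If $d=11$, then $q=11$, and row 3 of Table 2 contradicts $F>\nu(G)$. Otherwise row 2 does.

**Step 3: $b_0=1$.** Put

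$$W=\sum_{\psi\in\langle\chi\rangle\setminus\{1\}}|\hat\varphi(\psi)|^2,\qquad v=\alpha\beta-W=\frac1q\sum_ib_i(1-b_i).$$

Since $\chi\ne\bar\chi$, we have $W\ge2\lambda^2>0.096$. The sum of $|\hat\varphi(\psi)|^2$ over $\psi\notin\langle\chi\rangle$ is at most $v$.

Let $\psi\notin\langle\chi\rangle$. As $|H_0|$ is odd, the functions $1,\psi,\bar\psi$ are orthonormal on each $H_i$. By the triangle inequality and Bessel's inequality, the average of $\varphi\bar\psi$ over $H_i$ has modulus at most

$$\min\Bigl(b_i,\ 1-b_i,\ \sqrt{b_i(1-b_i)/2}\Bigr)\le\tfrac32b_i(1-b_i).$$

Here the third bound is used for $\frac13\le b_i\le\frac23$, and the first two elsewhere. Thus $|\hat\varphi(\psi)|\le\frac32v$, and (6.5) gives

$$F\le\alpha^2\beta+\lambda W+\tfrac32v^2.\tag{6.7}$$

Suppose that $\varphi(x)<1$ for some $x\in H_0$. We have

$$\Psi(x)=\sum_\psi\bigl(2|\hat\varphi(\psi)|^2+\hat\varphi(\psi)^2\bigr)\psi(x).$$

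Now $\psi(x)=1$ for $\psi\in\langle\chi\rangle$, and $2|z|^2+\operatorname{Re}z^2=|z|^2+2(\operatorname{Re}z)^2$ for every complex $z$. Hence $\Psi(x)\ge3\beta^2+W+4\lambda^2-3v$. With (6.4), this gives

$$W+\lambda^2\le3\rho,\qquad\text{where }\rho=\alpha(5-6\alpha)/12.$$

In particular $0.048<\lambda^2\le\rho\le\frac{25}{288}<0.087$.

Consider the convex function

$$\Phi(t)=\alpha^2\beta+t^{3/2}/\sqrt2+\tfrac32(\alpha\beta-t)^2\qquad(t\ge0).$$

If $W\le2\rho$, then (6.7) and $\lambda\le\sqrt{W/2}$ give $F\le\Phi(W)$. If $W\ge2\rho$, then $\lambda W\le W\sqrt{3\rho-W}\le2\rho^{3/2}$ and $0\le v\le\alpha\beta-2\rho$, so $F\le\Phi(2\rho)$. In either case

$$F\le\max\bigl(\Phi(0.096),\ \Phi(2\rho)\bigr).$$

The following bounds hold at the ends of the stated intervals, and hence throughout them by convexity:

$$\tfrac32(t-0.096)^2\le0.384t-0.06\quad(0.198\le t\le0.25),$$

$$2t^{3/2}\le0.78t-0.016\quad(0.048\le t\le0.087).$$

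Apply the first at $t=\alpha\beta$ and the second at $t=\rho$. Since $\alpha\beta-2\rho=\alpha/6$, we obtain

$$\Phi(0.096)\le\alpha\beta(\alpha+0.384)-0.0389,$$

$$\Phi(2\rho)\le-\alpha^3+0.652\alpha^2+0.325\alpha-0.016.$$

Rows 4 and 5 of Table 2 give $F<0.198$, a contradiction. So $b_0=1$.

**Step 4: counting over the cosets.** Put $b_i=0$ for all integers with $|i|\ge q/3$, and let $b=\sum_ib_i=q\beta$. Define

$$T_{ik}=|H_0|^{-2}\sum_{y\in H_i,\ z\in H_k}\varphi(y)\varphi(z)\varphi(y+z).$$

By (6.2), $q^2F=qb-2b^2+\sum_{i,k}T_{ik}$.

If $|i|,|k|,|l|<q/3$ and $i+k\equiv l\pmod q$, then $i+k=l$. By Step 2, $T_{ik}$ is therefore at most the product of any two of $b_i,b_k,b_{i+k}$, where $i+k$ is computed in $\mathbb Z$. Set

$$\Sigma_1=\sum_{0<i<k}(b_ib_k+b_{-i}b_{-k}),\qquad\Sigma_2=\sum_{0<i<k}(b_ib_{-k}+b_{-i}b_k).$$

The pairs $(i,k)$ fall into three classes.

- Those with $ik(i+k)=0$ contribute at most $1+\sum_{i\ne0}(2b_i^2+b_ib_{-i})$.
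- Those with $ik>0$ contribute at most $\Sigma_1$, since $T_{ik}\le b_ib_{i+k}$.
- Those with $ik<0$ and $i+k\ne0$ contribute at most $2\min(\Sigma_1,\Sigma_2)$. To see this, assume by symmetry that $|i|<|k|$, and bound $T_{ik}$ either by $b_{i+k}b_k$ or by $b_ib_k$.

We have $\Sigma_1+2\min(\Sigma_1,\Sigma_2)\le\frac32(\Sigma_1+\Sigma_2)$. Writing $s_i=b_i+b_{-i}$, we conclude that

$$q^2F\le qb-2b^2+1+\sum_{i\ne0}(2b_i^2+b_ib_{-i})+\frac32\sum_{0<i<k}s_is_k.\tag{6.8}$$

By Step 3, $b=1+\sum_{i\ne0}b_i$. So the terms $b_i^2$ cancel, and the right side of (6.8) is affine in each variable $b_i$, $i\ne0$. Its maximum is attained when all these variables lie in $\{0,1\}$.

At such a point $b$ is an integer, and the right side equals

$$qb-2b^2+\frac{3b^2+1-n_1}4,$$

where $n_1$ is the number of $i>0$ with $s_i=1$. If $b$ is even, then $n_1\ge1$. So for either parity this value is at most $\omega_q(b)\le r(q)$. By (6.3), $F\le\nu(G)$, contrary to our supposition. ∎

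## 7. BCI-algebras with a given center

**Theorem 4.** *Let $G$ be an abelian group of order $m\ge2$. Up to isomorphism, the number of BCI-algebras with $o(M)=2$, center isomorphic to $G$, and at most two elements in each branch is*

$$2^{\nu(G)m^2/2+O(m^{3/2}\log m)},$$

*with an absolute implied constant. The same estimate holds if every branch is required to have exactly two elements.*

**Proof.** There are $2^{m-1}$ supports $S$, and Theorem 3 gives $e(S)\le\nu(G)m^2$ for each of them. The upper bound follows from Theorem 2.

Let $D$ attain the maximum in Theorem 3. None of the pairs counted there has a zero entry, and at most $m$ of them have sum zero. Using $D\setminus\{0\}$, we get

$$e(G\setminus\{0\})\ge\nu(G)m^2-m.$$

An isomorphism class contains at most $(2m)!$ realizations of the thin diagram with support $G\setminus\{0\}$. The lower bound now follows from Theorem 2. ∎

**Corollary.** *For $m\ge2$, let $B_m$ be the number of isomorphism classes of BCI-algebras whose Hasse diagram consists of $m$ disjoint edges. Then*

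$$\log_2B_m=\frac{m^2}{10}\Bigl(1+\frac1{p^2}\Bigr)+O(m^{3/2}\log m),$$

*where $p$ is the least prime divisor of $m$ with $p\equiv\pm2\pmod5$. If there is no such prime, the term $1/p^2$ is omitted.*

**Proof.** There are at most $m$ abelian groups of order $m$, and by (1.1) the cyclic one has the greatest value of $\nu$. If $p$ does not exist, then $\nu(\mathbb Z_m)m^2$ is $m^2/5$ or $(m^2-1)/5$. Now apply Theorem 4. ∎

**Example 4.** Let $G=\mathbb Z_p^n$, with $p$ fixed and $n\to\infty$. The number in Theorem 4 is $2^{(\gamma+o(1))m^2}$, where $\gamma$ is given in Table 3.

**Table 3**

| $p$ | 2 | 3 | 5 | 7 | 11 | 13 | 19 |
|---|---|---|---|---|---|---|---|
| $\gamma$ | $\frac18$ | $\frac19$ | $\frac1{10}$ | $\frac5{49}$ | $\frac{12}{121}$ | $\frac{17}{169}$ | $\frac{36}{361}$ |

Theorem 3 is exact for every group. In Theorem 4, the corrections involving $p$ or $d$ are absorbed by the error term once these numbers exceed $m^{1/4}$.
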